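\documentclass{ifacconf}
\usepackage{amsmath,amssymb,bm}
\usepackage{natbib}
\newtheorem{thrm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumpt}{Assumption}
\newcommand{\U}{\mathbb{U}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CR}{\mathrm{CR}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{frontmatter}
\title{The Competitive Ratio of Input-Constrained Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines when a causal controller with hard input constraints can stay within a constant factor of the optimal constrained non-causal cost. We consider stabilisable linear time-invariant systems with positive definite quadratic costs and compact convex input sets containing the origin in their interior. The controller is given $1+\eps$ times the actuator authority of the benchmark. For every fixed $\eps\in(0,1]$, a horizon-independent competitive ratio is achievable if and only if the spectral radius is at most one. If the spectral radius is one, the input set is a polytope and the eigenvalues on the unit circle are roots of unity, then the optimal ratio over $T$ steps is $\min\{1/\eps,T^{2k/(2k+1)}\}^{2k-1}$ up to system-dependent constants. Here, $k$ is the size of the largest Jordan block on the unit circle. The formula can fail for curved input sets and for irrational rotations. At spectral radius one, robustly feasible affine controllers incur a ratio of order at least $T^{2k}$ once the pointwise disturbance bound is sufficiently large.
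\end{abstract}
\begin{keyword}
Constrained control, Optimal control theory, Competitive ratio, Regret, Input saturation
\end{keyword}
\end{frontmatter}

\section{INTRODUCTION}
Dynamic regret and the competitive ratio compare a controller with the input sequence that would have been optimal had all disturbances been known in advance. For unconstrained linear quadratic problems, this benchmark is linear in the disturbances and its cost is a quadratic form. Both metrics are then instances of the generalised regret problem, for which \cite{didier2022generalised} give a semi-definite synthesis that also enforces constraints robustly.

As those authors point out, constraints change the benchmark as well. The unconstrained optimum may be infeasible, and the replacement they suggest is a robustly feasible \emph{linear} non-causal controller. The natural benchmark is the best feasible input sequence for the disturbance that actually occurs. It is nonlinear and can be far better. This paper asks for which input-constrained systems a causal controller can compete with it, and at what price.

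\textit{Related work.} Without constraints, constant competitive ratios were obtained by \cite{shi2020} and optimal ones by \cite{goel2021} and \cite{sabag2022}. With constraints, \cite{martin2022}, \cite{didier2022system} and \cite{didier2022generalised} synthesise linear controllers against linear non-causal benchmarks, and \cite{li2021} bound the policy regret against safe linear feedback. A stabilisable system can be globally stabilised with bounded inputs exactly when its spectral radius is at most one \citep{yang1997}. Finite-gain results under saturation are given by \cite{liu1996}, \cite{saberi2000} and \cite{chitour2015}, chiefly for disturbances inside the saturation. They bound the state by the size of the disturbance. Such a bound is impossible for an integrator whose disturbance exceeds the actuator authority, a case which is included here. Granting the online algorithm slightly more resources than the benchmark is a standard device in scheduling \citep{kalyanasundaram2000}. Our analysis leads to pursuit with inexact measurements, which \cite{rote2003} studied in the Euclidean plane.

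\textit{Contribution.} For stabilisable time-invariant systems with positive definite costs, we show that any fixed actuator margin $\eps\in(0,1]$ gives a horizon-independent ratio if and only if the spectral radius is at most one (Theorem~\ref{th:main}). At spectral radius one, we find the exact order in $\eps$ and $T$ for polytopic input sets when the eigenvalues on the unit circle are roots of unity (Theorem~\ref{th:sharp}). This covers any number of integrator chains of different lengths which share their actuators. Neither of the two additional assumptions can be dropped (Proposition~\ref{pr:nec}). The controllers are nonlinear, which Proposition~\ref{pr:affine} shows to be necessary for large disturbances. State constraints are not considered.

\section{PROBLEM FORMULATION}
We consider the dynamics and cost
\begin{align*}
x_{t+1}&=Ax_t+Bu_t+w_t,\\
J(\bm\delta,\mathbf u)&=\sum_{t=0}^T x_t^\top Qx_t+u_t^\top Ru_t,
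\end{align*}
with $x_t,w_t\in\R^n$, $T\geq1$ and $\bm\delta=(x_0,w_0,\dots,w_{T-1})$.
\begin{assumpt}\label{as:main}
The pair $(A,B)$ is stabilisable, $Q\succ0$, $R\succ0$, and the input set $\U$ is compact and convex with $0$ in its interior.
\end{assumpt}
This assumption holds throughout. The benchmark is
\[
J^*(\bm\delta)=\min\{J(\bm\delta,\mathbf u)\mid u_0,\dots,u_T\in\U\}.
\]
A \emph{controller with margin} $\eps\in[0,1]$ chooses $u_t\in(1+\eps)\U$ as an arbitrary function of $x_0,\dots,x_t$. Its competitive ratio is the least value of $1+\mu$ for which
\begin{equation}\label{eq:cr}
J(\bm\delta,\mathbf u)-J^*(\bm\delta)\leq\mu J^*(\bm\delta)\quad\forall\bm\delta .
\end{equation}
The infimum over all such controllers is denoted $\CR(T,\eps)$. Problem \eqref{eq:cr} is the generalised regret problem in which both the benchmark and the disturbance weight are given by the constrained optimal cost.

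We write $|\cdot|$ for the Euclidean norm and $\rho(A)$ for the spectral radius. The positive constants $c,C$, and those implied by $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$, depend only on $(A,B,Q,R,\U)$. If $\rho(A)=1$, then $k$ is the size of the largest Jordan block with an eigenvalue on the unit circle, and
\[
\Gamma(T,\eps):=\min\{1/\eps,\;T^{2k/(2k+1)}\}^{2k-1}.
\]
Since $w_t=x_{t+1}-Ax_t-Bu_t$ along the benchmark trajectory,
\begin{equation}\label{eq:delta}
|\bm\delta|^2\lesssim J^*(\bm\delta).
\end{equation}

\section{LOWER BOUNDS ON THE COMPETITIVE RATIO}
Throughout this section $x_0=0$. By \eqref{eq:cr} with $\bm\delta=0$, a controller with a finite ratio applies zero input until it observes a disturbance. Taking only $w_{T-1}\neq0$ therefore shows that $\CR(T,\eps)\geq1$.

The benchmark, in contrast, can move before the disturbance arrives and then defend its lead. Let $(\tilde x,\tilde u)$ be a comparison trajectory with $\tilde u_t\in\U$ and the same $\bm\delta$, and put $e=\tilde x-x$. For $\rho(A)=1$, choose $|\lambda|=1$ and a complex row vector $\ell_0$ with
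\[
\ell:=\ell_0(A-\lambda I)^{k-1}\neq0,\qquad \ell A=\lambda\ell .
\]
Stabilisability gives $\ell B\neq0$. With $\beta_t=\operatorname{Re}(\lambda^{-t-1}\ell B)$, the \emph{lead} $\varphi_t=\operatorname{Re}(\lambda^{-t}\ell e_t)$ satisfies
\[
\varphi_{t+1}-\varphi_t=\beta_t(\tilde u_t-u_t).
\]
We call $\tilde u_t$ \emph{evasive} if it maximises $\beta_tu$ over $\U$. In that case
\begin{equation}\label{eq:lead}
\varphi_{t+1}-\varphi_t\geq
\begin{cases}-C\eps&\text{always},\\ c|\beta_t|&\text{if }u_t\in\tfrac23\U .\end{cases}
\end{equation}

\begin{lemma}\label{le:amp}
Let $S\geq k$ and let $D$ exceed a sufficiently large constant. If $\varphi_t\geq D$ for all $t\in[t_0,t_0+S]\subseteq[0,T]$, then $\sum_{t=t_0}^{t_0+S}|e_t|^2\gtrsim D^2S^{2k-1}$.
\end{lemma}
\begin{pf}
Put $\psi_t=\operatorname{Re}(\lambda^{k-1-t}\ell_0e_t)$. Since the inputs are bounded, its $(k-1)$-th forward difference is $\varphi_t+O(1)\geq D/2$. Let $m=\lfloor S/k\rfloor$. The $(k-1)$-th difference with step $m$ is a sum of $m^{k-1}$ such terms. Hence $\sum_{j=0}^{k-1}\psi_{t+jm}^2\gtrsim D^2m^{2k-2}$ for $t_0\leq t<t_0+m$. Summing over $t$ gives the claim.\qed
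\end{pf}

\begin{prop}\label{pr:lower}
For all $T\geq1$ and $\eps\in[0,1]$,
\[
\CR(T,\eps)\gtrsim
\begin{cases}\Gamma(T,\eps)&\text{if }\rho(A)=1,\\ \rho(A)^{2T}&\text{if }\rho(A)>1.\end{cases}
\]
Both bounds remain valid if \eqref{eq:cr} is only required for $x_0=0$ and $|w_t|\leq w_{\max}$, where $w_{\max}$ is a sufficiently large constant.
\end{prop}
\begin{pf}
Let $\rho(A)=1$. As $\CR\geq1$, we may assume that $T$ is large and $\eps$ is small. Choose $\ell_0$ real if $\lambda$ is real. Then $|\beta_t|+|\beta_{t+1}|\geq c$ for both real and non-real $\lambda$. Let $\tilde u$ be evasive at all times, let $\tau=\lfloor T^{1/(2k+1)}\rfloor$ and write
\[
\det(zI-A^\tau)=\sum_{j=0}^n\alpha_jz^{n-j},
\]
where $\alpha_0=1$ and $|\alpha_j|\leq2^n$. Set $b_{j\tau+s}=\alpha_j\tilde u_s$ for $0\leq j\leq n$ and $0\leq s<\tau$, and $b_t=0$ afterwards.

The disturbance $w_t=B(b_t-\tilde u_t)$ is uniformly bounded and gives $\tilde x_{t+1}=A\tilde x_t+Bb_t$. By the Cayley--Hamilton theorem, $\tilde x_t=0$ for $t\geq t_0:=(n+1)\tau$. Before that time, $|\tilde x_t|\lesssim\tau^k$.

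For $t<\tau$ we have $w_t=0$ and thus $u_t=0$. By \eqref{eq:lead}, $\varphi_\tau\gtrsim\tau$, and $\varphi_t\gtrsim\tau$ persists until time $t_0+S$ with $S\asymp\min\{\tau/\eps,T\}$. Since $e_t=-x_t$ for $t\geq t_0$, Lemma~\ref{le:amp} yields
\begin{equation}\label{eq:lowercosts}
J\gtrsim\tau^2S^{2k-1},\qquad J^*\lesssim\tau^{2k+1}+T .
\end{equation}
The ratio is therefore $\gtrsim(S/\tau)^{2k-1}\asymp\Gamma(T,\eps)$.

Now let $\ell A=\lambda\ell$ with $\ell\neq0$ and $|\lambda|=\rho(A)>1$. Choose $\tilde u_0\in\U$ with $\ell B\tilde u_0\neq0$ and $w_{\tau-1}=-A^{\tau-1}B\tilde u_0$. All other disturbances and comparison inputs are zero. Then $\tilde x_t=0$ for $t\geq\tau$, whereas $x_\tau=w_{\tau-1}$ and $|\ell x_{t+1}|\geq|\lambda||\ell x_t|-C$ for $t\geq\tau$. For a sufficiently large constant $\tau$, we obtain $|x_T|\gtrsim|\lambda|^T$ and $J^*\lesssim1$.\qed
\end{pf}

Syntheses over linear system responses fare much worse, because robust feasibility forces them to scale down their reaction to every disturbance.

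\begin{prop}\label{pr:affine}
Let $\rho(A)=1$, $\eps\in[0,1]$, $x_0=0$ and $\mathbb W\supseteq-3B\U$. Every affine controller with $u_t\in(1+\eps)\U$ for all $\mathbf w\in\mathbb W^T$ has competitive ratio $\gtrsim T^{2k}$ on $\mathbb W^T$.
\end{prop}
\begin{pf}
A finite ratio forces the controller to be linear in $\mathbf w$, and we may assume that $T$ is large. Take $\tilde u$ as in the first part of the previous proof and $w_t=-B\tilde u_t$. Then $\tilde x=0$ and $J^*\lesssim T$. Feasibility for $3\mathbf w$ gives $u_t\in\frac23\U$, so $\varphi_t\gtrsim T$ for $t\geq T/2$ by \eqref{eq:lead}. Lemma~\ref{le:amp} gives $J\gtrsim T^{2k+1}$.\qed
\end{pf}

\section{COMPETITIVE CONTROL VIA SMOOTHING AND PURSUIT}
In this section, $\rho(A)=1$. We first reduce the system to integrator chains. The controller then estimates the accumulated input of the benchmark, pursues this estimate with almost all of its authority, and corrects the remaining error with the rest.

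\subsection{Reduction to Integrator Chains}\label{sec:nf}
The strictly stable modes contribute at most $C(|\mathbf u|^2+|\bm\delta|^2)$ to the cost. We discard them, so that $(A,B)$ is controllable and all eigenvalues lie on the unit circle. Fix $q\geq n$. If all eigenvalues $\lambda$ are roots of unity, choose $q$ such that $\lambda^q=1$ for each of them.

Inputs are chosen in blocks of $q$ steps, which are now indexed by $t=0,\dots,N:=\lfloor T/q\rfloor$. Define $z_{-1}=0$ and
\begin{gather*}
v_t=\sum_{s=0}^{q-1}A^{-s-1}Bu_{tq+s},\\
z_t=A^q(x_{tq}+v_t),\qquad \bar w_t=x_{tq}-z_{t-1}.
\end{gather*}
Then $z_t=A^q(z_{t-1}+v_t+\bar w_t)$. Here $\bar w_0=x_0$, and each later $\bar w_t$ is a fixed linear function of the disturbances in the preceding block. It is known when $v_t$ is chosen.

By controllability, the image $\V$ of $\U^q$ under the map defining $v_t$ contains $0$ in its interior. Each $v_t\in(1+\eps)\V$ is realised by inputs in $s\U$, where $s\geq0$ is least with $v_t\in s\V$. These inputs are feasible and have norm $O(|v_t|)$.

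We use Jordan coordinates, with one complex block for each conjugate pair. On each block, $A^q$ is similar to $\lambda^q(I-\mathcal N)^{-1}$, where $\mathcal N$ is the lower shift matrix. Multiply $z_t$ by $\lambda^{-q(t+1)}$, multiply $v_t$ and $\bar w_t$ by $\lambda^{-qt}$, and separate real and imaginary parts. This gives real chains of lengths $k=k_1\geq\dots\geq k_r$,
\begin{equation}\label{eq:chain}
\nabla z^{i,l}=z^{i,l-1}+v^{i,l}+\bar w^{i,l},\quad 1\leq l\leq k_i,
\end{equation}
where $z^{i,0}=0$, $\nabla=1-\mathcal Z$ and $(\mathcal Zf)_t=f_{t-1}$. The input set becomes a rotated copy $\V_t$ of a fixed set, and lies between centred balls of constant radii $R_0$ and $R_1$. It does not depend on $t$ if all $\lambda^q=1$.

All sequences vanish at negative times, so $\nabla$ has a causal inverse. Sums over $t$ and the norm $\|f\|^2=\sum_t|f_t|^2$ range over $t\leq N$. Let $(z^*,v^*)$ correspond to the benchmark, with its input extended by zero after time $T$. By \eqref{eq:delta},
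\begin{equation}\label{eq:transfer}
\begin{gathered}
\|z^*\|^2+\|v^*\|^2+\|\bar w\|^2\lesssim J^*,\\
J\lesssim J^*+\|z\|^2+\|v\|^2 .
\end{gathered}
\end{equation}
The last state of chain $i$ is $z^{i,k_i}=F_i(v+\bar w)$, where $F_iv=\sum_{l}\nabla^{l-1-k_i}v^{i,l}$. We will use the identity
\begin{equation}\label{eq:top}
\nabla^{k_i-1}F_iv=\nabla^{-1}v^{i,1}+\sum_{l\geq2}\nabla^{l-2}v^{i,l}.
\end{equation}

\subsection{Causal Smoothing}
Let $P_m=(1+\mathcal Z+\dots+\mathcal Z^{m-1})/m$, so that $m\nabla P_m=1-\mathcal Z^m$. The function $Mf=\sup_mP_m|f|$ satisfies the maximal inequality of \cite{hardy1930},
\begin{equation}\label{eq:HL}
\sum_t(Mf)_t^p\leq C_p\sum_t|f_t|^p,\qquad p>1 .
\end{equation}
The next lemma is a causal counterpart of the smooth Calder\'on--Zygmund decompositions used in interpolation theory, see \cite{kislyakov2013}. In this subsection, constants depend only on the integer $\kappa\geq1$.

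\begin{lemma}\label{le:smooth}
For every $a>0$ there is a causal map $f\mapsto g=\mathcal S_{\kappa,a}f$ with $|\nabla^\kappa g|\leq Ca$ and the following property. For every decomposition $f=f^0+f^1+f^2$ with $|\nabla^\kappa f^2|\leq a$,
\[
\|f-g\|^2\lesssim\|f^0\|^2+\|\nabla^\kappa f\|^2+a^{2-2\kappa}\sum_t|\nabla^{\kappa-1}f^1_t|^{2\kappa}.
\]
\end{lemma}
\begin{pf}
Put $X=Mf^0$ and $Y=M\nabla^{\kappa-1}f^1$. For $j\geq0$, let $m=2^j$, $L_j=16\kappa m$ and
\[
\phi_j=1-(1-\mathcal Z^{L_j}P_m^{\kappa+1})^\kappa,\qquad\psi_j=\phi_j-\phi_{j+1}.
\]
The \emph{test filters} at level $j$ are $m^\kappa\nabla^\kappa\phi_j$ and $m^i\nabla^i\psi_j$ for $0\leq i\leq\kappa$. Each test filter $\Psi$ is a polynomial in $\mathcal Z$ divisible by $\nabla^\kappa$. Its coefficients are $O(1/m)$ and lie at lags between $L_j$ and $Cm$. Division by $\nabla$ takes partial sums, so for $i\leq\kappa$ the filter $\nabla^{-i}\Psi$ has coefficients $O(m^{i-1})$ in the same range of lags. Using $i=0,\kappa-1,\kappa$ for $f^0,f^1,f^2$, we obtain
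\begin{equation}\label{eq:test}
|(\Psi f)_s|\leq C_1(X_t+m^{\kappa-1}Y_t+am^\kappa)
\end{equation}
whenever $|t-s|<L_j$. The same argument proves \eqref{eq:test} for $\Psi=1-\phi_j$ and $s=t$, since the maximal function also dominates the term at lag zero.

\emph{Construction.} Call $(s,j)$ an \emph{alarm} if $|(\Psi f)_s|>2C_1am^\kappa$ for some test filter at level $j$. An alarm is known at time $s-L_j\geq0$. Let $\sigma_t$ be the maximum of $0$ and of $L_j-|t-s|$ over all alarms. The sequence $\sigma$ is causal and $1$-Lipschitz, and $\sigma_t\leq\max\{t,0\}$. Define
\[
\chi_j=P_{2^j}^\kappa\mathbf 1\{\sigma\geq8\kappa2^j\},\qquad g=\phi_0f-\sum_{j\geq0}\chi_j\cdot(\psi_jf).
\]

\emph{Smoothness.} Fix $t$, let $j$ be least with $\sigma_t<9\kappa2^j$, and put $m=2^j$. On $[t-\kappa,t]$, the Lipschitz property gives $\chi_i=1$ for $i<j$ and $\chi_i=0$ for $i>j$. Thus $g=\phi_jf-\chi_j\cdot(\psi_jf)$ on this interval. There is no alarm $(s,j)$ with $s$ in the interval, as otherwise $\sigma_t\geq L_j-\kappa>9\kappa m$. Since $|\nabla^i\chi_j|\leq(2/m)^i$ for $i\leq\kappa$, the discrete product rule gives $|\nabla^\kappa g_t|\lesssim a$.

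\emph{Error.} Put $W_t=X_t+a^{1-\kappa}Y_t^\kappa$. The value $g_t$ is a convex combination of $(\phi_jf)_t$ and $(\phi_{j+1}f)_t$. By \eqref{eq:test} and Young's inequality,
\[
|f_t-g_t|\lesssim W_t+am^\kappa .
\]
If $j\geq1$, then $\sigma_t\geq9\kappa m/2$. Hence there is an alarm $(s,j')$ with $|t-s|<L_{j'}$ and $\bar m:=2^{j'}\gtrsim m$. For this alarm, \eqref{eq:test} gives $a\bar m^\kappa<X_t+\bar m^{\kappa-1}Y_t$, and therefore $am^\kappa\lesssim a\bar m^\kappa\lesssim W_t$. If $j=0$, then $|f_t-g_t|\lesssim(M\nabla^\kappa f)_t$, because $1-\phi_0$ and $1-\phi_1$ are fixed polynomials divisible by $\nabla^\kappa$.

In both cases $|f-g|\lesssim W+M\nabla^\kappa f$. The claim follows from \eqref{eq:HL} with $p=2$ and $p=2\kappa$.\qed
\end{pf}

We also need a discrete pointwise interpolation inequality of the type in \cite{mazya1999}.
\begin{lemma}\label{le:interp}
If $|\nabla^\kappa f|\leq a$ with $a>0$, then
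\[
\sum_t|\nabla^{\kappa-1}f_t|^{2\kappa}\lesssim a^{2\kappa-2}\|f\|^2 .
\]
\end{lemma}
\begin{pf}
Let $h=|\nabla^{\kappa-1}f_t|>0$ and $m=\lceil h/(2\kappa a)\rceil$. The filter $P_m^\kappa$ averages over lags up to $\kappa(m-1)\leq h/(2a)$. Thus
\[
h/2\leq|(P_m^\kappa\nabla^{\kappa-1}f)_t|\lesssim m^{1-\kappa}(Mf)_t .
\]
This gives $h^\kappa\lesssim a^{\kappa-1}(Mf)_t$, and \eqref{eq:HL} applies.\qed
\end{pf}

\subsection{Pursuit with Inexact Measurements}
Let $\Pi v=(v^{1,1},\dots,v^{r,1})$ and $\mathbb P_t=\Pi\V_t$. For $y\in\R^r$, define
\[
p_i=2k_i,\qquad\Theta(y)=\sum_{i=1}^r|y_i|^{p_i}.
\]
A \emph{pursuit rule of order} $\theta\geq1$ consists of maps $\pi_t:\R^r\to\mathbb P_t$ and a locally bounded function $V\geq0$ with two properties. First,
\begin{equation}\label{eq:growth}
V(y+\Delta)-V(y)\lesssim1+\Theta(y)\quad\text{for }|\Delta|\leq4R_1 .
\end{equation}
Second, for all $y,\xi\in\R^r$, $v'\in\mathbb P_t$ and $0\leq\alpha<\beta\leq2$, with $\gamma=\beta-\alpha$, the point $y^+=y+\alpha v'-\beta\pi_t(y+\xi)$ satisfies
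\begin{equation}\label{eq:drift}
V(y^+)-V(y)\leq-c\gamma\Theta(y)+C\gamma^{1-\theta}(1+\Theta(\xi)).
\end{equation}
Extremal aiming, as in \cite{krasovskii1988}, always provides such a rule.

\begin{lemma}\label{le:aim}
There is a pursuit rule of order $2k$.
\end{lemma}
\begin{pf}
Take $V(y)=\sum_i|y_i|^{p_i+1}$, which satisfies \eqref{eq:growth}, and denote its gradient by $V'$. Let $\pi_t(\hat y)$ maximise $V'(\hat y)^\top v$ over $\mathbb P_t$. For $\hat y=y+\xi$,
\[
V'(\hat y)^\top(y^+-y)\leq-\gamma R_0|V'(\hat y)|\leq-c\gamma\Theta(y)+C\Theta(\xi).
\]
On the segment from $y$ to $y^+$, the gradient differs from $V'(\hat y)$ by at most
\[
C\sum_i\bigl(|y_i|^{p_i-1}(1+|\xi_i|)+(1+|\xi_i|)^{p_i}\bigr).
\]
By Young's inequality, this is at most $c'\gamma\Theta(y)+C\gamma^{1-2k}(1+\Theta(\xi))$, where the constant $c'$ can be taken as small as needed. As $|y^+-y|\leq4R_1$, \eqref{eq:drift} follows.\qed
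\end{pf}

The additive constant in \eqref{eq:drift} must not be paid at every time step. We avoid this by switching to linear feedback near the origin.

\begin{lemma}\label{le:pursuit}
Suppose there is a pursuit rule of order $\theta$, and let $\eta\in(0,1]$. For $y=\nabla^{-1}\Pi(v^*-\nu)$, there is a feedback $\nu_t\in(1+\eta/2)\V_t$ from $\hat y_{t-1}=y_{t-1}+\xi_{t-1}$ such that, for all $v^*_t\in\V_t$ and all $\xi$,
\[
\|\nu\|^2+\sum_t\Theta(y_t)\lesssim\eta^{-\theta}E,
\]
where $E=\|v^*\|^2+\|\xi\|^2+\sum_t\Theta(\xi_t)$.
\end{lemma}
\begin{pf}
Let $R_2>R_0$ be a large constant. If $|\hat y_{t-1}|\leq R_2$, use the \emph{linear mode} $\nu_t=(R_0/R_2)\Pi^\top\hat y_{t-1}$. Otherwise, choose $\nu_t\in(1+\eta/2)\V_t$ with $\Pi\nu_t=(1+\eta/2)\pi_t(\hat y_{t-1})$.

Call $t$ \emph{calm} if $|v^*_t|,|\xi_{t-1}|\leq R_0/3$, and \emph{regular} if it is calm and the linear mode is used. At most $CE$ times are not calm. At a regular time, $|y_t|\leq R_2-R_0/3$, so the next time is regular if it is calm. Time $0$ is also regular if it is calm. Every maximal run of irregular times thus begins with a time which is not calm, and starts from a point where $V\leq C$.

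We claim that, at each irregular time,
\begin{multline*}
V(y_t)-V(y_{t-1})\leq-c\eta(1+\Theta(y_{t-1}))\\
+C\eta^{1-\theta}(1+\Theta(\xi_{t-1}))\mathbf 1\{t\text{ not calm}\}.
\end{multline*}
If $t$ is calm, apply \eqref{eq:drift} with $\alpha=1/3$ and use $|y_{t-1}|\geq R_2-R_0/3$ with $R_2$ large. If $t$ is not calm and the linear mode is not used, apply \eqref{eq:drift} with $\alpha=1$. In the remaining case, $\Theta(y_{t-1})\lesssim1+\Theta(\xi_{t-1})$ and \eqref{eq:growth} suffices. Summing over the runs gives
\[
\sum_{t\text{ irregular}}(1+\Theta(y_{t-1}))\lesssim\eta^{-\theta}E .
\]

The sequence $y_t-(1-R_0/R_2)y_{t-1}$ is $O(|\xi_{t-1}|+|v_t^*|)$ at regular times and $O(1+|y_{t-1}|)$ at all others. Since $|y|^2\lesssim1+\Theta(y)$, stability of this recursion gives $\|y\|^2\lesssim\eta^{-\theta}E$. Finally, $|\nu_t|^2+\Theta(y_t)$ is $O(|\hat y_{t-1}|^2+|y_t|^2)$ at regular times and $O(1+\Theta(y_{t-1}))$ at all others.\qed
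\end{pf}

\subsection{Competitive Controller}
\begin{prop}\label{pr:upper}
Suppose there is a pursuit rule of order $\theta$. For $0\leq\eps\leq\eta\leq1$ with $\eta>0$, there is a controller with margin $\eps$, independent of $T$, such that
\[
J\lesssim\bigl(\eta^{2-2k-\theta}+(\eta-\eps)^2T^{2k}\bigr)J^*\quad\forall\bm\delta,\ \forall T.
\]
\end{prop}
\begin{pf}
\emph{Estimation.} The controller knows the signal
\[
-F_i\bar w=-z^{*i,k_i}+F_iv^*,
\]
and $|\nabla^{k_i}F_iv^*|\leq a_0$ for a constant $a_0$. It computes
\[
\hat g_i=\mathcal S_{k_i,a_0}(-F_i\bar w),\qquad\hat Y=(\nabla^{k_i-1}\hat g_i)_{i=1}^r .
\]
Lemma~\ref{le:smooth} with $f^1=0$ and \eqref{eq:transfer} give $\|\hat g_i-F_iv^*\|^2\lesssim J^*$. The $k_i$-th differences of $\hat g_i-F_iv^*$ are bounded, so Lemma~\ref{le:interp} applies to it. By \eqref{eq:top} and the boundedness of $v^*$, the error $\xi=\hat Y-\nabla^{-1}\Pi v^*$ satisfies
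\[
\|\xi\|^2+\sum_t\Theta(\xi_t)\lesssim J^* .
\]

\emph{Pursuit.} The controller knows $\hat y=\hat Y-\nabla^{-1}\Pi\nu=y+\xi$. It generates $\nu$ as in Lemma~\ref{le:pursuit}, so that
\begin{equation}\label{eq:pur}
\|\nu\|^2+\sum_t\Theta(y_t)\lesssim\eta^{-\theta}J^* .
\end{equation}

\emph{Correction.} Let $\omega=(1+\eps)/(1+\eta)\in[\frac12,1]$. The controller computes
\[
f_i=-F_i(\bar w+\omega\nu),\qquad g_i=\mathcal S_{k_i,c\eta}f_i
\]
and applies $v=\omega\nu+\Pi^\top(\nabla^{k_i}g_i)_{i=1}^r$. For small $c$, the second term lies in $(\omega\eta/2)\V_t$. Hence $v_t\in(1+\eps)\V_t$.

With this input, $z^{i,k_i}=g_i-f_i$. Apply Lemma~\ref{le:smooth} to $f_i$ with $f^2=0$ and
\[
f^0=-z^{*i,k_i}+(1-\omega)F_iv^*,\qquad f^1=\omega F_i(v^*-\nu).
\]
Since $\|F_iv^*\|\lesssim T^k\|v^*\|$, we have $\|f^0\|^2\lesssim(1+(\eta-\eps)^2T^{2k})J^*$. By \eqref{eq:top}, \eqref{eq:pur} and the boundedness of $v^*$ and $\nu$,
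\[
\|\nabla^{k_i}f_i\|^2+\sum_t|\nabla^{k_i-1}f^1_t|^{2k_i}\lesssim\eta^{-\theta}J^* .
\]
Thus $\|z^{i,k_i}\|^2$ obeys the claimed bound. So does $\|v\|^2$, because $\nabla^{k_i}g_i=\nabla^{k_i}z^{i,k_i}+\nabla^{k_i}f_i$. Solving \eqref{eq:chain} successively for $z^{i,l-1}$ bounds the remaining states, and \eqref{eq:transfer} concludes the proof.\qed
\end{pf}

\begin{thrm}\label{th:main}
Under Assumption~\ref{as:main}, for every $\eps\in(0,1]$,
\[
\sup_T\CR(T,\eps)<\infty\iff\rho(A)\leq1 .
\]
For $\eps=0$, the supremum is finite if and only if $\rho(A)<1$. If $\rho(A)=1$ and $\eps\in(0,1]$, then
\[
\eps^{-(2k-1)}\lesssim\sup_T\CR(T,\eps)\lesssim\eps^{-(4k-2)},
\]
and one controller achieves the upper bound for all horizons.
\end{thrm}
\begin{pf}
If $\rho(A)<1$, zero input gives $J\lesssim|\bm\delta|^2\lesssim J^*$. If $\rho(A)=1$, apply Lemma~\ref{le:aim} and Proposition~\ref{pr:upper} with $\eta=\eps$. The lower bounds follow from Proposition~\ref{pr:lower}.\qed
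\end{pf}

\begin{remark}
For quadratic benchmarks, dynamic regret and the competitive ratio bound each other up to eigenvalues of the weight \citep{didier2022generalised}. Against the constrained benchmark they separate. Let $\rho(A)=1$ and fix a sufficiently small $\eps>0$. A controller with $J-J^*\leq\mu|\bm\delta|^2$ also stays at rest until it observes a disturbance. Taking $\tau=\lfloor\eps T\rfloor$ in \eqref{eq:lowercosts}, where $|\bm\delta|^2\lesssim T$, gives $\mu\gtrsim\eps^2T^{2k}$ for large $T$. The optimal regret level diverges, while the optimal competitive ratio remains bounded.
\end{remark}

\section{POLYTOPIC INPUT CONSTRAINTS}
Extremal aiming can waste authority however small the measurement error is. For a polytope, we construct sets whose nearby facets are all defended by one common vertex, so that small errors waste nothing. The main difficulty is that chains of different lengths need different, state-dependent scales.

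\subsection{Exact Order of the Competitive Ratio}
\begin{lemma}\label{le:poly}
If $\mathbb P_t=\mathbb P$ is a fixed polytope, then there is a pursuit rule of order $1$.
\end{lemma}
\begin{pf}
\emph{Step 1: a common vertex.} Choose finite sets $\mathcal D_1,\dots,\mathcal D_r\subset\R^r$, with union $\mathcal D$, such that:
\begin{itemize}
\item[1)] the first non-zero entry of each $d\in\mathcal D_i$ is $d_i=1$, and $\mathcal D_i$ contains the $i$-th unit vector;
\item[2)] each difference of two vertices of $\mathbb P$ is a multiple of an element of $\mathcal D$;
\item[3)] each difference of two distinct elements of $\mathcal D_i$ is a multiple of an element of some $\mathcal D_j$ with $j>i$.
\end{itemize}
Property 3) is obtained by adding normalised differences for $i=1,2,\dots$ in turn, as in Fourier--Motzkin elimination.

The hyperplanes $d^\perp$, $d\in\mathcal D$, cut $\R^r$ into pointed cones. Let $\mathcal G$ contain one generator of each extreme ray of these cones. The \emph{level} of $g\in\mathcal G$ is the index of its last non-zero entry. With $\operatorname{Sign}0=[-1,1]$, define the intervals
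\[
I_i(g)=\sum_{d\in\mathcal D_i}\operatorname{Sign}(d^\top g).
\]
We say that $\zeta\in\R^r$ \emph{selects} $g$ if $\operatorname{dist}(\zeta_i,I_i(g))<1$ for all $i$ up to the level of $g$.

Two selected vectors $g,g'$ never have strictly opposite signs on an element of $\mathcal D$. Suppose otherwise, and take such an element $\bar d\in\mathcal D_i$ with $i$ maximal, say $\bar d^\top g>0>\bar d^\top g'$. Both levels are then at least $i$. Let $d\in\mathcal D_i$. If $(d-\bar d)^\top g\geq0$, then $d^\top g>0$. Otherwise, 3) and maximality give $(d-\bar d)^\top g'\leq0$, and then $d^\top g'<0$. In both cases,
\[
\min\operatorname{Sign}(d^\top g)\geq\max\operatorname{Sign}(d^\top g').
\]
For $d=\bar d$ the two sides differ by $2$. Thus $\min I_i(g)\geq\max I_i(g')+2$, which contradicts the selection of both vectors.

Let $v(\zeta)$ be a vertex of $\mathbb P$ which maximises the sum of the selected vectors, viewed as a linear function. By 2), no selected vector can increase towards another vertex without the sum increasing. Therefore
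\begin{equation}\label{eq:common}
g^\top v(\zeta)=\max_{v\in\mathbb P}g^\top v\quad\text{for all }g\text{ selected by }\zeta .
\end{equation}

\emph{Step 2: the scales.} Define
\[
\mathcal B=\{b\mid1\leq b_1\leq\dots\leq b_r,\ \ b_1^{p_1}\geq\dots\geq b_r^{p_r}\}.
\]
Since $p_1\geq\dots\geq p_r$, this set is closed under addition and componentwise minima, and it contains $(a^{1/p_i})_i$ for every $a\geq1$. For $b\in\mathcal B$ and a constant $\Lambda\geq2$, put
\begin{gather*}
\tau_i(b)=\Lambda^i\Bigl(b_i-\frac1{2r}\sum_{j<i}b_j\Bigr)\in\bigl[\tfrac12\Lambda^ib_i,\Lambda^ib_i\bigr],\\
K(b)=\sum_i\tau_i(b)\sum_{d\in\mathcal D_i}[-d,d].
\end{gather*}
The support function of this Minkowski sum is
\[
h_b(g)=\sum_i\tau_i(b)\sum_{d\in\mathcal D_i}|d^\top g|.
\]
It is linear in $b$, and linear in $g$ on each cone. Each subspace $\{g_{m+1}=\dots=g_r=0\}$ is a union of faces of the cones. Hence $y$ satisfies $g^\top y\leq h_b(g)$ for all $g\in\mathcal G$ of level at most $m$ if and only if its first $m$ coordinates are those of a point of $K(b)$. We denote this set of $y$ by $K_m(b)$.

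Fix $\Lambda$ large enough that the following hold.
\begin{itemize}
\item[(a)] For $g\in\mathcal G$ of level $i$, $h_b(g)$ depends only on $b_1,\dots,b_i$ and is non-increasing in $b_1,\dots,b_{i-1}$.
\item[(b)] If $y\in K(b)$ and $g^\top y=h_b(g)$, then $y_i/\tau_i(b)$ is within $\frac12$ of $I_i(g)$ for all $i$.
\end{itemize}
For (a), the sum $\sum_{d\in\mathcal D_j}|d^\top g|$ vanishes for $j>i$ and is positive for $j=i$. For $j<i$, the coefficient of $b_j$ is thus at most $C\Lambda^j-c\Lambda^i$. For (b), write $y=\sum_j\tau_j\sum_{d\in\mathcal D_j}s_dd$ with $s_d\in\operatorname{Sign}(d^\top g)$, and use $\tau_j/\tau_i\leq2/\Lambda$ for $j<i$.

By (a), the closed set $\{b\in\mathcal B\mid y\in K(b)\}$ is stable under componentwise minima. It contains $((1+\Theta(y))^{1/p_i})_i$, because $K(b)$ contains the box with half-widths $b_i$. It therefore has a least element $b(y)$, and
\begin{equation}\label{eq:size}
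|y_i|\lesssim b_i(y)\leq(1+\Theta(y))^{1/p_i}.
\end{equation}
As $K(b)$ is symmetric and $K(b+b')=K(b)+K(b')$,
\begin{equation}\label{eq:subadd}
|b_i(y+\xi)-b_i(y)|\leq b_i(\xi).
\end{equation}
The pursuit rule is
\[
V(y)=\sum_ib_i(y)^{p_i+1},\qquad\pi_t(\hat y)=v(\zeta),
\]
where $\zeta_i=\hat y_i/\tau_i(b(\hat y))$. Property \eqref{eq:growth} follows from \eqref{eq:size} and \eqref{eq:subadd}.

\emph{Step 3: the accurately measured levels.} Consider the setting of \eqref{eq:drift}. Put $\hat y=y+\xi$, $b=b(y)$, $a_i=b_i^{p_i}$ and $\Xi=1+\Theta(\xi)$, and let $H$ be a large constant. One of the $r+1$ intervals $(H^l\Xi,H^{l+1}\Xi]$, $0\leq l\leq r$, contains no $a_i$. Let $m$ be the number of $a_i$ above it. Then
\[
a_i>H\Xi\ \ (i\leq m),\qquad a_i\leq H^r\Xi\ \ (i>m),
\]
and $a_m>Ha_{m+1}$ if $0<m<r$. If $m=0$, then $\Theta(y)\lesssim\Xi$ and \eqref{eq:drift} follows from \eqref{eq:growth}. Assume $m\geq1$.

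Take any $v''\in\mathbb P$ and consider the segment from $y$ to $y^++\gamma v''$, whose length is at most $4R_1$. For $i\leq m$, the numbers $1$, $|\xi_i|$ and $|b_i(\hat y)-b_i|$ are at most $H^{-1/p_1}b_i$, by \eqref{eq:size} and \eqref{eq:subadd}. For large $H$, every point $y'$ of the segment therefore satisfies
\[
|y'_i/\tau_i(b)-\zeta_i|<\tfrac12\qquad(i\leq m).
\]
If $y'\in K_m(b)$ and the inequality of some $g$ of level at most $m$ is tight at $y'$, then (b) shows that $\zeta$ selects $g$. By \eqref{eq:common}, the direction $\alpha v'+\gamma v''-\beta v(\zeta)$ of the segment has a non-positive inner product with $g$. The segment starts in $K_m(b)$ and thus cannot leave it. Since $v''$ was arbitrary,
\begin{equation}\label{eq:slack}
g^\top y^+\leq h_b(g)-c\gamma\quad\text{for }g\in\mathcal G\text{ of level}\leq m .
\end{equation}

\emph{Step 4: shrinking the scales.} For a small constant $c'$, choose $\bar a<a_1$ such that
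\[
\max_{i\leq m}\bigl(b_i-\bar a^{1/p_i}\bigr)=c'\gamma .
\]
This is possible since the maximum vanishes at $\bar a=a_1$. For large $H$, we have $\bar a\geq(b_1-c'\gamma)^{p_1}\geq a_1/2\geq1$. Fix a constant vector $b^0\in\mathcal B$ such that $K(b^0)$ contains the ball of radius $4R_1$, and set
\[
b'_i=\begin{cases}\min\{b_i,\bar a^{1/p_i}\},&i\leq m,\\ b_i+b_i^0,&i>m.\end{cases}
\]
Each of the two parts satisfies the inequalities defining $\mathcal B$. At their junction, $b'_m\leq b'_{m+1}$ and, for large $H$,
\[
(b'_m)^{p_m}\geq a_m/2\geq Ha_{m+1}/2\geq(b'_{m+1})^{p_{m+1}}.
\]
Thus $b'\in\mathcal B$.

Moreover, $y^+\in K(b')$. The inequalities of level at most $m$ follow from \eqref{eq:slack} if $c'$ is small. Those of higher level follow from $y^+\in K(b+b^0)$ and (a). Consequently $b(y^+)\leq b'$.

In passing from $b$ to $b'$, no term of $V$ with $i\leq m$ increases. The term which attains the maximum above decreases by at least $c'\gamma\bar a\gtrsim\gamma\Theta(y)$. Each term with $i>m$ increases by $O(a_i)=O(\Xi)$. This proves \eqref{eq:drift} with $\theta=1$.\qed
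\end{pf}

\begin{thrm}\label{th:sharp}
Under Assumption~\ref{as:main}, let $\rho(A)=1$, let $\U$ be a polytope, and let all eigenvalues of $A$ on the unit circle be roots of unity. Then, for all $T\geq1$ and $\eps\in[0,1]$,
\[
\CR(T,\eps)\asymp\min\bigl\{\eps^{-(2k-1)},\;T^{2k(2k-1)/(2k+1)}\bigr\}.
\]
\end{thrm}
\begin{pf}
The lower bound is Proposition~\ref{pr:lower}. By Section~\ref{sec:nf}, $\mathbb P_t$ is a fixed polytope, so Lemma~\ref{le:poly} allows $\theta=1$ in Proposition~\ref{pr:upper}. For $\eta=\max\{\eps,T^{-2k/(2k+1)}\}$, we have $(\eta-\eps)^2T^{2k}\leq\eta^{1-2k}=\Gamma(T,\eps)$.\qed
\end{pf}

\subsection{Curved Input Sets and Irrational Rotations}
Without the assumptions of Theorem~\ref{th:sharp}, the exponent is not determined by $k$. Case 1) below adapts the evasion strategy of \cite{rote2003}.

\begin{prop}\label{pr:nec}
Let $k\geq2$, $x_t\in\mathbb C^k\cong\R^{2k}$ and $A=\lambda I+\mathcal N$. The bound $\sup_T\CR(T,\eps)\gtrsim\eps^{-(3k-2)}$ holds
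\begin{itemize}
\item[1)] for all small $\eps>0$, if $\lambda=1$, $B=I$ and $\U$ is the product of $k$ unit discs;
\item[2)] along a sequence $\eps\to0$, if $\lambda=e^{2\pi\mathrm i\vartheta}$ with $\vartheta$ irrational, $Bu=(u,0,\dots,0)$ and $\U=[-1,1]$.
\end{itemize}
\end{prop}
\begin{pf}
Let $x_0=0$ and $y_t=\lambda^{-t}(\tilde x_t^1-x_t^1)$, where superscripts denote complex coordinates. It suffices to reach $|y_t|\geq D\asymp\eps^{-1/2}$ and $\tilde x_t=0$ within $O(D^3)$ steps, with bounded comparison cost per step. Indeed, we can then choose the phase of $\ell_0$ such that $\varphi_t=|y_t|$. Evasive inputs with $w=-B\tilde u$ keep $\tilde x=0$ and $\varphi\geq D/2$ for $S\asymp D/\eps\asymp D^3$ steps. For $T\asymp D^3$, Lemma~\ref{le:amp} gives a ratio $\gtrsim D^2S^{2k-2}\asymp\eps^{2-3k}$.

\emph{Case 1).} Let $D=\lfloor1/(8\sqrt\eps)\rfloor$ and use phases of $m=8D$ steps. At the start of a phase, $\tilde x=0$ and $y=|y|o$ with $|o|=1$. During the phase, take
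\begin{gather*}
\tilde u^1=(\sqrt{1-m^{-2}}\pm\mathrm i/m)o,\qquad\tilde u^2=-\tilde x^1,\\
w^1=-\sqrt{1-m^{-2}}\,o,
\end{gather*}
with all other entries zero. In the last step, add $\mp\mathrm io$ to $w^1$. Then $|\tilde x^1|\leq1$ throughout, the other comparison states remain zero, and $\tilde x=0$ at the end.

The controller's inputs during the phase do not depend on the sign. At the end, the component of $y$ along $o$ has decreased by at most $m\eps+1/m\leq1/(4D)$. For one of the two signs, the orthogonal component has modulus at least $1$. Each phase starting with $|y|\leq D$ thus increases $|y|^2$ by at least $1/2$, and $O(D^2)$ phases suffice.

\emph{Case 2).} There are arbitrarily large $L$ such that $\vartheta$ is within $L^{-2}$ of a reduced fraction with denominator $L$. Any $L$ consecutive powers of $\lambda$ then come within $3\pi/L$ of every point on the unit circle. Let $D=L/(12\pi)\geq1$, $\eps=1/(96DL)$ and $w=-B\tilde u$, so that $\tilde x=0$. Since $u_t$ does not depend on $w_t$, we may choose $\tilde u_t$ after $u_t$.

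With $a_t=\operatorname{Re}(\lambda^{t+1}y_t)$ and $s_t=\tilde u_t-u_t$, the increment of $|y|^2$ is $(a_t+s_t)^2-a_t^2$. If $|a_t|<1/2$, choose $\tilde u_t=\pm1$ such that $|a_t+s_t|\geq1$. Otherwise choose $\tilde u_t=\operatorname{sign}a_t$, so that $s_t\operatorname{sign}a_t\geq-\eps$. As $|s_t|\leq3$, in both cases the increment is at least $|s_t|/4-3D\eps$ while $|y_t|\leq D$.

Over any $L$ consecutive steps with $|y_t|\leq D$, we have $\sum|s_t|\geq1/4$. Otherwise $y$ moves by less than $1/4$, so some $|a_t|<1/2$, which forces $|s_t|\geq1/2$. Hence $|y|^2$ grows by at least $1/32$ every $L$ steps until $|y|$ exceeds $D$.\qed
\end{pf}

\section{EXAMPLE}
Consider an undamped planar rocket linearised at hover, similar to the example in \cite{didier2022generalised},
\[
\ddot p_z=u_1,\qquad\ddot p_x=c_1\vartheta+c_2u_2,\qquad\ddot\vartheta=c_3u_2,
\]
with $c_1,c_3\neq0$. Its zero-order-hold discretisation is controllable and has Jordan blocks of sizes $4$ and $2$ at the eigenvalue $1$. Theorem~\ref{th:sharp} applies to every input polytope with $0$ in its interior, including those which couple thrust and torque. The optimal ratio is of order $\min\{\eps^{-7},T^{56/9}\}$. For the disturbance sets of Proposition~\ref{pr:affine}, affine controllers incur at least order $T^8$, even with $\eps=1$. For a single saturated integrator, the corresponding orders are $\min\{\eps^{-1},T^{2/3}\}$ and $T^2$.

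\section{CONCLUSION}
Under Assumption~\ref{as:main}, an arbitrarily small actuator margin makes the constrained non-causal cost attainable up to a horizon-independent factor for exactly those systems which can be globally stabilised with bounded inputs. At spectral radius one, we determined the order of this factor for polytopic input sets when the eigenvalues on the unit circle are roots of unity. For the other systems of spectral radius one, the exponent of $1/\eps$ lies between $2k-1$ and $4k-2$ and can exceed the lower value. Its exact value remains open, as do the dependence of the constants on the dimension and the treatment of state constraints.

\begin{thebibliography}{99}
\bibitem[Chitour et~al.(2015)]{chitour2015}
Chitour, Y., Harmouche, M., and Laghrouche, S. (2015). $L_p$-stabilization of integrator chains subject to input saturation using Lyapunov-based homogeneous design. \emph{SIAM J. Control Optim.}, 53.
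\bibitem[Didier et~al.(2022)]{didier2022system}
Didier, A., Sieber, J., and Zeilinger, M.N. (2022). A system level approach to regret optimal control. arXiv:2202.13763.
\bibitem[Didier and Zeilinger(2022)]{didier2022generalised}
Didier, A. and Zeilinger, M.N. (2022). Generalised regret optimal controller synthesis for constrained systems. arXiv:2211.08101.
\bibitem[Goel and Hassibi(2021)]{goel2021}
Goel, G. and Hassibi, B. (2021). Competitive control. arXiv:2107.13657.
\bibitem[Hardy and Littlewood(1930)]{hardy1930}
Hardy, G.H. and Littlewood, J.E. (1930). A maximal theorem with function-theoretic applications. \emph{Acta Math.}, 54.
\bibitem[Kalyanasundaram and Pruhs(2000)]{kalyanasundaram2000}
Kalyanasundaram, B. and Pruhs, K. (2000). Speed is as powerful as clairvoyance. \emph{J. ACM}, 47.
\bibitem[Kislyakov and Kruglyak(2013)]{kislyakov2013}
Kislyakov, S. and Kruglyak, N. (2013). \emph{Extremal Problems in Interpolation Theory, Whitney--Besicovitch Coverings, and Singular Integrals}. Birkh\"auser.
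\bibitem[Krasovskii and Subbotin(1988)]{krasovskii1988}
Krasovskii, N.N. and Subbotin, A.I. (1988). \emph{Game-Theoretical Control Problems}. Springer.
\bibitem[Li et~al.(2021)]{li2021}
Li, Y., Das, S., and Li, N. (2021). Online optimal control with affine constraints. \emph{Proc. AAAI}. arXiv:2010.04891.
\bibitem[Liu et~al.(1996)]{liu1996}
Liu, W., Chitour, Y., and Sontag, E. (1996). On finite-gain stabilizability of linear systems subject to input saturation. \emph{SIAM J. Control Optim.}, 34.
\bibitem[Martin et~al.(2022)]{martin2022}
Martin, A., Furieri, L., D\"orfler, F., Lygeros, J., and Ferrari-Trecate, G. (2022). Safe control with minimal regret. arXiv:2203.00358.
\bibitem[Maz'ya and Shaposhnikova(1999)]{mazya1999}
Maz'ya, V. and Shaposhnikova, T. (1999). On pointwise interpolation inequalities for derivatives. \emph{Math. Bohem.}, 124.
\bibitem[Rote(2003)]{rote2003}
Rote, G. (2003). Pursuit-evasion with imprecise target location. \emph{Proc. ACM-SIAM Symposium on Discrete Algorithms}.
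\bibitem[Sabag et~al.(2022)]{sabag2022}
Sabag, O., Lale, S., and Hassibi, B. (2022). Optimal competitive-ratio control. arXiv preprint.
\bibitem[Saberi et~al.(2000)]{saberi2000}
Saberi, A., Hou, P., and Stoorvogel, A.A. (2000). On simultaneous global external and global internal stabilization of critically unstable linear systems with saturating actuators. \emph{IEEE Trans. Autom. Control}, 45.
\bibitem[Shi et~al.(2020)]{shi2020}
Shi, G., Lin, Y., Chung, S.J., Yue, Y., and Wierman, A. (2020). Online optimization with memory and competitive control. arXiv:2002.05318.
\bibitem[Yang et~al.(1997)]{yang1997}
Yang, Y., Sontag, E.D., and Sussmann, H.J. (1997). Global stabilization of linear discrete-time systems with bounded feedback. \emph{Systems Control Lett.}, 30.
\end{thebibliography}
\end{document}
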